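# When Does the Larger Budget Win? Upset Margins for Competitive Targeting in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two strategic agents with opposite opinions who attach unit-weight links to a connected, undirected, unweighted network of $N$ agents following DeGroot averaging. Each strategic agent places at most one link per node, and targets may be shared. On the complete graph, the agent with more links wins the average opinion wherever the links are placed. We ask which other networks have this property and, in general, what is the largest deficit of links that some placement of the two agents can offset. We call this number the *upset margin*.

We show that one plus the margin is determined, up to absolute constant factors, by a cut norm of the centered forest matrix. It follows that the larger budget can always win only if some node has degree $\Omega(N^{2/3})$, and this order is attained. On Erdős–Rényi graphs with $(1+\varepsilon)\log N\le d=Np=o(N)$, the margin is $\lfloor(\mathsf P_*+o(1))N/d^{3/2}\rfloor$ with high probability, where $\mathsf P_*\approx0.763$ is the Parisi constant. The property therefore has a sharp threshold at $p=\mathsf P_*^{2/3}N^{-1/3}$. Finally, let $\log^2N\le d=o(N)$ and let the opponent have $q=o(N)$ links placed independently of the graph. An optimal reply with $O(q)$ links then switches from blocking almost none of them to blocking almost all when its lead crosses $q\sqrt{2\log(N/q)/d}$.

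## 1 Introduction

A standard model of competition for influence has two strategic agents, with opinions $+1$ and $-1$, who link to regular agents in order to move the average equilibrium opinion. Most of the literature takes the budgets as given and looks for good targets, either as a game [1] or by greedy submodular maximization [2, 3]. With one link each, the winner is the agent whose target has the larger information centrality [2].

Bini, Frasca, Ravazzi and Dabbene [4] solve the problem for arbitrary budgets on the complete graph. They find that the stronger agent should *block*, that is, target the nodes chosen by the opponent, and they turn this rule into a heuristic for general graphs. A similar rule, called shadowing, appears for continuous allocations in [5]. The formula of [4] has a further consequence: its sign depends only on the two budgets. On the complete graph, placement affects the size of a victory but never the winner.

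In this paper, we ask how far this fact extends. It is known that well-mixing networks have nearly homogeneous opinions [6], and that opinion profiles on random graphs concentrate around those of the expected graph [7]. These approximations do not resolve the sign of the average when two large budgets differ by one link. Victories of a well-placed minority have been studied for nonlinear majority dynamics [8]. To our knowledge, the question has not been raised for the linear targeting model.

First, we determine the upset margin of every connected graph, up to constants, in terms of the matrix $(I+L)^{-1}$. This gives a lower bound of order $N/\Delta^{3/2}$, minus one, for maximum degree $\Delta$. Then, we obtain sharp constants on Erdős–Rényi graphs above the connectivity threshold. There, an asymptotically largest upset occurs when the weaker agent occupies one side of a near-maximum bisection and the stronger agent one side of a near-minimum bisection. For sublinear budgets and $\log^2N\le d=o(N)$, the same analysis shows how large a lead is needed before blocking becomes the right choice.

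**Paper outline.** Section 2 introduces the model and the problem. Section 3 treats general graphs. Section 4 derives the threshold for random graphs, and Section 5 deals with sublinear budgets and blocking. Section 6 concludes.

**Notation.** The graph $\mathcal G$ is simple, undirected and connected, with node set $\mathcal V$ of size $N\ge3$. It has adjacency matrix $W$, degrees $d_u$ and maximum degree $\Delta$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and pseudoinverse $L^+$. We write $\mathbf 1_S$ for the indicator of $S$, $\mathbf 1$ for the all-ones vector, $e_u$ for a coordinate vector, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The matrix $D_v$ is diagonal with diagonal $v$, and $\|\cdot\|$ is the Euclidean or spectral norm.

"With high probability" (whp) refers to $N\to\infty$. The statement "$h=\lfloor(c+o(1))X\rfloor$ whp" means that, for each fixed $\eta>0$, whp $\lfloor(c-\eta)X\rfloor\le h\le(c+\eta)X$.

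## 2 The model and the upset margin

### 2.1 Dynamic model

The strategic agent $\boxplus$ has opinion $+1$ and is linked to a nonempty set $A\subseteq\mathcal V$. The agent $\boxminus$ has opinion $-1$ and is linked to a nonempty set $B\subseteq\mathcal V$. Throughout,

$$k=|A|,\quad q=|B|,\quad m=k+q,\quad r=|A\cap B|,\quad \kappa=\mathbf 1_A+\mathbf 1_B,\quad \sigma=\mathbf 1_A-\mathbf 1_B .$$

Each node repeatedly adopts the average opinion of its neighbors, strategic ones included. The opinions converge [4] to the solution $x\in[-1,1]^{\mathcal V}$ of

$$(L+D_\kappa)x=\sigma. \tag{1}$$

Summing these equations gives

$$\kappa^\top x=k-q. \tag{2}$$

The outcome is $F=F(A,B)=\mathbf 1^\top x/N$, and $F(B,A)=-F(A,B)$. Given $B$ and $k$, the Optimal Targeting Problem (OTP) is to maximize $F(A,B)$ over $|A|=k$.

### 2.2 Upset Margin Problem

**Problem 1 (Upset Margin Problem, UMP).** Given $\mathcal G$, determine

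$$h(\mathcal G)=\max\{|B|-|A| :\ F(A,B)\ge0\}.$$

Since $F(A,A)=0$, we have $h\ge0$. A lead of $h+1$ links is the smallest lead that guarantees a strict win for all placements. We call $\mathcal G$ *decisive* if $h=0$.

The maximum is taken over the placements of both agents. A stronger agent who sees the opponent's targets can always win by blocking them. The margin measures what the budget guarantees by itself.

## 3 UMP: a cut norm approach

The forest matrix $R=(I+L)^{-1}$ is symmetric and nonnegative, with $R\mathbf 1=\mathbf 1$ [9]. For $\alpha\in[0,1)$ define

$$M_\alpha=R-\alpha I-\frac{1-\alpha}{N}\mathbf 1\mathbf 1^\top ,$$

so that $M_\alpha\mathbf 1=0$. In this section we show that the margin is governed by the size of this matrix.

### 3.1 Comparison with the complete graph

**Proposition 1.** *For all $A,B$ and $\alpha\in[0,1)$, there are $y,s\in[-1,1]^{\mathcal V}$ such that*

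$$\Big(m-\frac{2\alpha}{1+\alpha}\,r\Big)F=k-q-\frac{y^\top M_\alpha s}{1-\alpha}. \tag{3}$$

*Proof.* Let $s_u=\sigma_u+(1-\kappa_u)x_u$. This equals $\pm1$ or $\pm x_u$, so $|s_u|\le1$. By (1), $x=Rs$, and hence $\mathbf 1^\top s=NF$. Therefore $x=\alpha s+(1-\alpha)F\mathbf 1+M_\alpha s$, that is,

$$(1-\alpha+\alpha\kappa_u)x_u=\alpha\sigma_u+(1-\alpha)F+(M_\alpha s)_u .$$

Multiply by $\tau_u=\kappa_u/(1-\alpha+\alpha\kappa_u)\in\{0,1,2/(1+\alpha)\}$ and sum over $u$. By (2) and $\tau^\top\sigma=k-q$,

$$(1-\alpha)(k-q)=(1-\alpha)F\,\mathbf 1^\top\tau+\tau^\top M_\alpha s .$$

Since $\mathbf 1^\top\tau=m-2\alpha r/(1+\alpha)$, the claim holds with $y=\tau-\mathbf 1$. ∎

The coefficient of $F$ in (3) is positive. On the complete graph $M_\alpha=0$ for $\alpha=1/(N+1)$, so

$$F=\frac{k-q}{m-2r/(N+2)} .$$

This is the formula of [4], up to an overall factor $1/N$ printed there.

**Corollary 1.** *Every connected graph satisfies $h\le\frac N2\big(\frac1{\lambda_2}-\frac1{\lambda_N}\big)$.*

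*Proof.* Let $\alpha$ be the midpoint of $1/(1+\lambda_2)$ and $1/(1+\lambda_N)$. By (3),

$$h\le\frac{N\|M_\alpha\|}{1-\alpha}=\frac{N(\lambda_N-\lambda_2)}{2\lambda_2\lambda_N+\lambda_2+\lambda_N}\le\frac{N(\lambda_N-\lambda_2)}{2\lambda_2\lambda_N}.\qquad∎$$

### 3.2 General graphs

From now on fix $\alpha=(\operatorname{tr}R-1)/(N-1)$, so that $M=M_\alpha$ has zero trace. Define

$$\rho(\mathcal G)=\max_{y,z\in[-1,1]^{\mathcal V}}y^\top Mz,\qquad \mu(S,T)=\mathbf 1_S^\top M\mathbf 1_T .$$

Proposition 1 bounds $h$ from above in terms of $\rho$. For the converse, we must turn an irregularity of $M$ into an actual upset. We do so by prescribing the influence of each node, realizing it with fractional links, and rounding these to blocked nodes. A blocked node costs each agent one link, so the rounding leaves the deficit unchanged. Related ideas occur for the Friedkin–Johnsen model: stubbornness is recovered from prescribed influence in [10], and extreme susceptibilities are shown to be optimal in [11].

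**Lemma 1 (Upsets by blocking).** *Let $S,S'\subseteq\mathcal V\setminus T$ have equal size. Then*

$$|\mu(S,T)-\mu(S',T)|<2(h+1).$$

*Proof.* Removing common nodes, we may assume $S\cap S'=\emptyset$. Suppose that $\mu(S,T)-\mu(S',T)\ge2(h+1)$. The vector $g=\mathbf 1+R\mathbf 1_T$ has entries in $[1,2]$, and

$$g^\top(\mathbf 1_S-\mathbf 1_{S'})=\mu(S,T)-\mu(S',T)\ge2(h+1).$$

In particular $|S|\ge2(h+1)$. Delete $h+1$ nodes from $S$ to obtain a nonempty set $S_0$, and put $\sigma=\mathbf 1_{S_0}-\mathbf 1_{S'}$. Then $g^\top\sigma\ge0$.

Consider the box of vectors $c\in[0,2]^{\mathcal V}$ that equal $1$ on $S_0\cup S'$. On this box $L+D_c$ is positive definite, so the polynomial

$$P(c)=\mathbf 1^\top\operatorname{adj}(L+D_c)\,\sigma$$

has the sign of $\mathbf 1^\top(L+D_c)^{-1}\sigma$. Set $c^0_u=1-1/g_u$ for $u\in T$ and $c^0_u=1$ otherwise. This point lies in the box, and

$$(L+D_{c^0})g=(L+I)g-\mathbf 1_T=\mathbf 1 .$$

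Hence $\mathbf 1^\top(L+D_{c^0})^{-1}\sigma=g^\top\sigma\ge0$, and $P(c^0)\ge0$.

Each variable $c_u$ occurs in a single entry of $L+D_c$, so $P$ is affine in each variable. It is therefore nonnegative at some vertex $c^1$ of the box. Let $C=\{u:c^1_u=2\}$, $A=S_0\cup C$ and $B=S'\cup C$. Then $\mathbf 1_A+\mathbf 1_B=c^1$ and $\mathbf 1_A-\mathbf 1_B=\sigma$. Thus $F(A,B)\ge0$ with $|B|-|A|=h+1$, a contradiction. ∎

**Theorem 1 (UMP on general graphs).** *Every connected graph satisfies*

$$\frac{\rho}{144}-1<h\le3\rho .$$

*Proof.* Let $L_e$ be the Laplacian of a single edge at $u$. Since $L\succeq L_e$, we have $R_{uu}\le((I+L_e)^{-1})_{uu}=2/3$. Hence $\alpha\le2/3$, and (3) gives $h\le3\rho$.

For the lower bound, put $\delta=2(h+1)$. First fix sizes $i,j\ge1$ with $i+2j\le N$. Let $(S,T)$ and $(S',T')$ each be a pair of disjoint sets of sizes $(i,j)$. Choose an $i$-set $S''$ disjoint from $T\cup T'$. By Lemma 1 and the symmetry of $M$, each step of

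$$(S,T)\to(S'',T)\to(S'',T')\to(S',T')$$

changes $\mu$ by less than $\delta$. The average of $\mu$ over all such pairs is zero, because

$$\sum_{u\ne v}M_{uv}=\mathbf 1^\top M\mathbf 1-\operatorname{tr}M=0 .$$

Hence $|\mu(S,T)|<3\delta$.

Next, let $S,T$ be any disjoint nonempty sets, with $|S|\le|T|$. If $|T|=1$, the previous case applies. Otherwise, split $T$ into at most three parts of size at most $|T|/2$. The previous case applies to $S$ and each part, so $|\mu(S,T)|<9\delta$.

Finally, for arbitrary $S,T$, the identity $M\mathbf 1=0$ gives

$$\mu(S,T)=\mu(S\setminus T,\,T\setminus S)-\mu\big(S\cap T,\,\mathcal V\setminus(S\cup T)\big),$$

so $|\mu(S,T)|<18\delta$. The maximum defining $\rho$ is attained at some $y=2\mathbf 1_S-\mathbf 1$ and $z=2\mathbf 1_T-\mathbf 1$. Therefore $\rho=4\mu(S,T)<72\delta=144(h+1)$. ∎

Theorem 1 replaces exponentially many linear systems by one norm of one matrix. In particular, a family of graphs has bounded margin if and only if it has bounded $\rho$. The maximum of a bilinear form over $[-1,1]^N\times[-1,1]^N$ can be approximated within an absolute constant factor in polynomial time [12]. The same is therefore true of $h+1$.

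### 3.3 Graphs of given maximum degree

We now bound $\rho$ from below by testing against random signs, as is classical in graph discrepancy [13].

**Theorem 2 (Degree bound).** *Every connected graph satisfies*

$$h>\frac{N}{576\,(\Delta+4)^{3/2}}-1 .$$

*In particular, every decisive graph has $\Delta>N^{2/3}/70-4$.*

*Proof.* We may assume $\Delta\le N/2-1$, since otherwise the right side is negative. Fix a node $u$ and put $c=(1-\alpha)/N$. The vector

$$(I+L)Me_u=e_u-\alpha(I+L)e_u-c\mathbf 1$$

equals $1-\alpha(d_u+1)-c$ at $u$, $\alpha-c$ at the neighbors of $u$, and $-c$ elsewhere. Let $v$ take, on these three sets, the values

$$1,\qquad \frac{d_u+1}{d_u},\qquad -\frac{d_u+2}{N-1-d_u}.$$

Then $v^\top(I+L)Me_u=1$. Since $N-1-d_u\ge d_u+1$,

$$\|v\|^2=1+\frac{(d_u+1)^2}{d_u}+\frac{(d_u+2)^2}{N-1-d_u}\le2\Delta+8 .$$

As $\|I+L\|\le2\Delta+1$, it follows that $\|Me_u\|\ge(2\Delta+8)^{-3/2}$.

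For $z$ uniform on $\{\pm1\}^{\mathcal V}$, Khintchine's inequality states that $\mathbb E|a^\top z|\ge\|a\|/\sqrt2$ for every vector $a$ [14]. Thus

$$\rho\ge\mathbb E\sum_u|(Mz)_u|\ge\frac{N}{4(\Delta+4)^{3/2}},$$

and Theorem 1 completes the proof. ∎

**Example 1 (The exponent $2/3$ is attained).** For each prime power $n$ there is a generalized quadrangle of order $(n,n)$. Its collinearity graph has $N=(n+1)(n^2+1)$ nodes, degree $n^2+n\sim N^{2/3}$, and nontrivial adjacency eigenvalues $n-1$ and $-n-1$ [15]. Hence $\lambda_2=n^2+1$ and $\lambda_N=(n+1)^2$. Corollary 1 gives $h\le n/(n+1)<1$, so all these graphs are decisive.

**Example 2 (Trees).** By Theorem 2, the line and all trees of bounded degree have $h=\Theta(N)$. The star, on the other hand, is decisive, so the maximum degree in Theorem 2 cannot be replaced by the average degree.

To see this, let $o$ be the center. A leaf $u$ has $x_u=(x_o+\sigma_u)/(1+\kappa_u)$. Equation (2) and the equation at $o$ then give

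$$Kx_o=\frac{k-q+\sigma_o}{2},\qquad NF=(N+\kappa_o)x_o-\sigma_o,$$

where $K=\kappa_o+\sum_{u\ne o}\kappa_u/(1+\kappa_u)$ lies in $(0,N+\kappa_o)$. Suppose $k>q$, so that $x_o\ge0$. If $\sigma_o=-1$, then $NF\ge1$. Otherwise $x_o>0$, and $NF>Kx_o-\sigma_o=(k-q-\sigma_o)/2\ge0$.

## 4 UMP: bisections and random graphs

In this section $\mathcal G=G(N,p)$, with $d=Np\ge(1+\varepsilon)\log N$ for a fixed $\varepsilon>0$. This includes the range $p=a\log N/N$, $a\ge1.5$, used in the experiments of [4]. We first reduce the outcome to a comparison of two cuts.

### 4.1 Expansion of the average opinion

Let

$$\zeta_u=d_u-(N-1)p,\qquad Z=L-d\,\Pi=D_\zeta-(W-\mathbb EW).$$

If $\operatorname{cut}(S)$ is the number of edges leaving $S$, then

$$Q(S):=\mathbf 1_S^\top Z\mathbf 1_S=\operatorname{cut}(S)-p|S|(N-|S|).$$

For $d\ge\log N$, whp $\|W-\mathbb EW\|=O(\sqrt d)$ [16, Theorem 5.2]. By Chernoff's bounds, whp $\min_ud_u=\Omega(d)$ and $\max_u|\zeta_u|=O(\sqrt{d\log N})$. Moreover, $\lambda_2\ge\min_ud_u-\|W-\mathbb EW\|$ and $\zeta=(W-\mathbb EW)\mathbf 1$. Hence whp

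$$\lambda_2=\Omega(d),\qquad\|Z\|=O(\sqrt{d\log N}),\qquad\max_{v\in[-2,2]^{\mathcal V}}\|Zv\|=O(\sqrt{Nd}). \tag{4}$$

**Proposition 2.** *Let $F_0=(k-q)/m$, $w=\sigma-F_0\kappa$ and $\omega=\min\{N,m\log N\}$. Whp, uniformly in $A$ and $B$,*

$$mF=k-q+\frac{2rF_0}{d}+\frac{\kappa^\top Zw+O(\omega)}{d^2}, \tag{5}$$

$$mF=\big(1+O(1/d)\big)(k-q)+\frac{Q(A)-Q(B)+O(\omega)}{d^2}. \tag{6}$$

*Proof.* Write $x=F\mathbf 1+y$ with $y\perp\mathbf 1$. The vector $Ly=\sigma-D_\kappa x$ is supported on $A\cup B$ and has entries in $[-2,2]$. Thus $\|y\|=O(\sqrt m/d)$. By (2),

$$mF=k-q-\kappa^\top y .$$

Since $\|\kappa\|^2=m+2r\le2m$, we get $F-F_0=O(1/d)$. Now $Ly=w-(F-F_0)\kappa-D_\kappa y$, and the last two terms have norm $O(\sqrt m/d)$. Therefore

$$\kappa^\top y=\kappa^\top L^+w+O(m/d^2).$$

Next we use the identity

$$L^+=\frac{\Pi}{d}-\frac{Z}{d^2}+\frac{ZL^+Z}{d^2},$$

which can be checked on each eigenvector of $L$. We have $w\perp\mathbf 1$ and $\kappa^\top w=k-q-F_0(m+2r)=-2rF_0$. Both $\kappa$ and $w$ are supported on $A\cup B$, with entries in $[-2,2]$. So (4) gives

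$$|\kappa^\top ZL^+Zw|\le\|Z\kappa\|\,\|Zw\|/\lambda_2=O(\omega).$$

Since $m=O(\omega)$, this proves (5).

Finally, $\kappa^\top Zw=Q(A)-Q(B)-F_0\,\kappa^\top Z\kappa$. We have $|F_0\,\kappa^\top Z\kappa|\le2|k-q|\,\|Z\|=O(d\,|k-q|)$ and $|2rF_0|\le|k-q|$. This proves (6). ∎

Equation (6) gives an exchange rate between budget and placement: one link is worth about $d^2$ excess edges in the cut around the targeted set.

### 4.2 Extremal cuts

For a nonempty set $Y\subseteq\{\pm1\}^N$ and an array $J=(J_{uv})_{u<v}$, put

$$X_Y(J)=N^{-3/2}\max_{y\in Y}\sum_{u<v}J_{uv}y_uy_v .$$

Let $\Gamma$ have independent standard Gaussian entries. When $Y$ is the whole cube, $\mathbb EX_Y(\Gamma)$ converges to the ground state constant $\mathsf P_*\approx0.7632$ of the Sherrington–Kirkpatrick model. This follows from the Parisi formula [17]; see [18, eq. (1.7)].

The next lemma is the theorem of Dembo, Montanari and Sen [18], adapted to degrees growing with $N$. Its proof combines their balancing argument with the universality argument of [19], and we include it for completeness.

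**Lemma 2.** *Let $d\to\infty$ and $d=o(N)$, and let $n=N/2+o(N)$ be a deterministic integer. For either sign, both $\max_S\pm Q(S)$ and $\max_{|S|=n}\pm Q(S)$ equal $(\mathsf P_*/2+o(1))N\sqrt d$ whp.*

*Proof.* Let $J_{uv}=(W_{uv}-p)/\sqrt{p(1-p)}$ and $y=2\mathbf 1_S-\mathbf 1$. Then

$$Q(S)=\tfrac12\sqrt{p(1-p)}\sum_{u<v}J_{uv}(1-y_uy_v),$$

and $\sum_{u<v}J_{uv}=o(N^{3/2})$ whp. It suffices to show that $X_Y(\pm J)\to\mathsf P_*$ in probability, where $Y$ is either the cube or its slice with $n$ positive coordinates. The Efron–Stein inequality gives $\operatorname{Var}X_Y(\pm J)\le1/N$, so we only need to treat the means.

For $\beta>0$, the function

$$\Phi(J)=\frac1{\beta N}\log\sum_{y\in Y}\exp\Big(\frac{\beta}{\sqrt N}\sum_{u<v}J_{uv}y_uy_v\Big)$$

is within $(\log2)/\beta$ of $X_Y(J)$. Its third derivative in any one entry is $O(\beta^2N^{-5/2})$. Replace the entries of $\pm J$ by those of $\Gamma$ one at a time. The first two moments agree, and $\mathbb E|J_{uv}|^3=O(p^{-1/2})$. Taylor's formula therefore gives

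$$|\mathbb E\Phi(\pm J)-\mathbb E\Phi(\Gamma)|=O(\beta^2/\sqrt d).$$

Taking $\beta=d^{1/6}$ yields $\mathbb EX_Y(\pm J)=\mathbb EX_Y(\Gamma)+o(1)$.

It remains to compare the slice with the cube for $\Gamma$. The law of $\Gamma$ is invariant under $\Gamma_{uv}\mapsto s_us_v\Gamma_{uv}$ for any signs $s_u$. Hence the maximizer over the cube, with a random global sign, is uniformly distributed. Its Hamming distance $H$ from the slice thus has $\mathbb EH=o(N)$. Moving to the slice changes the sum by at most $2\|\Gamma\|\sqrt{HN}$, where $\Gamma$ is viewed as a symmetric matrix with zero diagonal. Since $\mathbb E\|\Gamma\|^2=O(N)$, the expected change is $o(N^{3/2})$. ∎

### 4.3 The threshold

**Theorem 3 (UMP on random graphs).** *Fix $\varepsilon>0$. If $(1+\varepsilon)\log N\le d=o(N)$, then whp*

$$h=\Big\lfloor(\mathsf P_*+o(1))\frac{N}{d^{3/2}}\Big\rfloor .$$

*Moreover, let $p_c=\mathsf P_*^{2/3}N^{-1/3}\approx0.835\,N^{-1/3}$.*

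- *If $p\ge(1+\varepsilon)p_c$, then $G(N,p)$ is decisive whp.*
- *If $(1+\varepsilon)\log N/N\le p\le(1-\varepsilon)p_c$, then whp it is not decisive.*

*Proof.* If $F(A,B)\ge0$, then (6) and Lemma 2 give $q-k\le(\mathsf P_*+o(1))N/d^{3/2}$.

Conversely, fix $\eta\in(0,\mathsf P_*)$ and let $j=\lfloor(\mathsf P_*-\eta)N/d^{3/2}\rfloor=o(N)$. Let $A$ maximize $Q$ among sets of size $\lfloor N/2\rfloor$, and let $B$ minimize $Q$ among sets of size $\lfloor N/2\rfloor+j$. By (6) and Lemma 2, whp

$$mF\ge(\eta-o(1))N/d^{3/2}>0 .$$

Hence $h\ge j$.

The formula for $h$ gives both threshold statements when $p\le N^{-1/4}$. For larger $p$, (4) gives $|Q(S)|=O(N\sqrt d)$ for all $S$. Then (6) yields $h=O(N/d^{3/2})=o(1)$, so $h=0$. ∎

Theorem 3 shows that the order $N/\Delta^{3/2}$ in Theorem 2 is attained for all degrees between the orders $\log N$ and $N^{2/3}$. It also supplies decisive graphs of every large size. Hence the least possible maximum degree of a decisive graph on $N$ nodes is $\Theta(N^{2/3})$.

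## 5 Sublinear budgets and blocking

The upsets in Theorem 3 use about $N/2$ links on each side. We now consider smaller budgets on $G(N,p)$. Throughout this section,

$$\log^2N\le d=o(N),\qquad1\le q=o(N),\qquad\ell=\log(N/q),\qquad t=\sqrt{2d\ell}. \tag{7}$$

Note that $\ell\to\infty$, $\log N\le\sqrt d=o(t)$ and $t=o(d)$. In this regime, cuts are governed by extreme degrees, for which we use the following standard estimates.

**Lemma 3.** *Assume (7) and fix $C>0$. Whp:*

*(a) every set $S$ with $|S|\le Cq$ satisfies $\sum_{u\in S}|\zeta_u|\le t|S|+o(qt)$;*

*(b) for either sign, at least $Cq$ nodes satisfy $\pm\zeta_u\ge(1-o(1))t$.*

*Proof.* Fix $\eta\in(0,1)$ and let $\theta=t/d$. The binomial moment generating function gives

$$\mathbb Ee^{\theta|\zeta_u|}\le2e^{d(e^\theta-1-\theta)}=2e^{(1+o(1))\ell}.$$

Using $z_+\le e^{\theta z}/\theta$ and $\theta t=2\ell$, we obtain, for large $N$,

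$$\mathbb E\sum_u\big(|\zeta_u|-(1+\eta)t\big)_+\le\frac{2N}{\theta}e^{-\ell}=\frac{qt}{\ell}.$$

Markov's inequality gives (a), since $\eta$ is arbitrary.

For (b), let $\pi=\mathbb P(\pm\zeta_u\ge(1-\eta)t)$. Stirling's formula, summed over the first $\lfloor\sqrt d\rfloor$ values of the tail, gives $\pi\ge e^{-((1-\eta)^2+o(1))\ell}$. Thus $N\pi/q\to\infty$.

The events for two nodes $u,v$ are independent given $W_{uv}$. Their covariance is therefore $p(1-p)\pi'^2$, where $\pi'$ is the probability that $W_{uv}$ decides the event for $u$. This is a point probability of $\mathrm{Bin}(N-2,p)$, equal to $1+o(1)$ times the first term of the tail. Hence $\pi'\le2\pi$. The number of qualifying nodes has variance at most $N\pi+4p(N\pi)^2=o((N\pi)^2)$, and Chebyshev's inequality gives (b). ∎

Let $h_q$ be the margin of Problem 1 under the restriction $|B|=q$.

**Theorem 4 (Sublinear budgets).** *Assume (7).*

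*(i) Whp,*

$$h_q=\Big\lfloor(1+o(1))\frac{q\sqrt{8\log(N/q)}}{d^{3/2}}\Big\rfloor .$$

*(ii) Let $B$ be a $q$-set chosen independently of the graph, let $1\le k=O(q)$, and fix $\varepsilon>0$. Put*

$$b=q\sqrt{\frac{2\log(N/q)}{d}} .$$

*Whp, every solution $A$ of the OTP satisfies:*

- *$|A\cap B|=q-o(q)$, if $k-q\ge(1+\varepsilon)b$;*
- *$|A\cap B|=o(q)$, if $k-q\le(1-\varepsilon)b$.*

*Proof.* In both parts $m=O(q)$, so $\omega=o(qt)$. Moreover, replacing $Z$ by $D_\zeta$ changes $Q(A)$, $Q(B)$ and $\kappa^\top Zw$ by $O(q\sqrt d)=o(qt)$.

(i) For $k\le q$, Lemma 3(a) gives $Q(A)-Q(B)\le(2+o(1))qt$. By (6), $h_q\le(2+o(1))qt/d^2$.

Conversely, fix $\eta\in(0,2)$ and let $j=\lfloor(2-\eta)qt/d^2\rfloor=o(q)$. Take as $A$ the $q-j$ nodes of highest degree, and as $B$ the $q$ nodes of lowest degree. Lemma 3(b) and (6) give $mF\ge(\eta-o(1))qt/d^2>0$. Since $2t/d^2=\sqrt{8\ell}/d^{3/2}$, the claim follows.

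(ii) By independence, $\mathbb E\sum_{u\in B}|\zeta_u|\le q\sqrt d$, so this sum is $o(qt)$ whp. On $B$ we have $|\kappa_uw_u|\le4$, and on $A\setminus B$ we have $\kappa_uw_u=2q/m$. Put $\gamma=(k-q)/b$, and note that $b=qt/d$. Then (5) becomes, uniformly in $A$,

$$mF=k-q+\frac{2q}{md^2}\Big[\gamma\,t\,r+\sum_{u\in A\setminus B}\zeta_u+o(qt)\Big].$$

Fix the overlap $r\le\min\{k,q\}$. By Lemma 3, applied with $Cq\ge k+q$, the largest value of the sum over $A\setminus B$ is $(k-r)t+o(qt)$. The largest value of the bracket is therefore

$$t\big[k+(\gamma-1)r+o(q)\big],$$

uniformly in $r$.

If $\gamma\ge1+\varepsilon$, then $k>q$ and the overlap $r=q$ is feasible. Comparing with it shows that an optimal set has $q-r=o(q)$. If $\gamma\le1-\varepsilon$, comparing with $r=0$ shows that an optimal set has $r=o(q)$. ∎

Part (ii) delimits the blocking rule of [4] under assumptions (7). For fixed budgets $k>q$ we have $b\to0$, and whp every optimal reply blocks all of $B$, as the rule prescribes. If instead $q\ge\sqrt d$, then $b\to\infty$. An agent who leads by one link should then block almost nothing, whereas on the complete graph it should block everything.

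## 6 Summary and concluding remarks

We have studied how many links a favorable placement can replace in competitive targeting. On every connected unweighted graph, this number is determined up to constants by the cut norm of the centered forest matrix. A network on which the larger budget always wins must contain a node of degree $\Omega(N^{2/3})$, although it may have as few edges as a star.

On Erdős–Rényi graphs, the two properties of the complete graph set in at different scales. Under assumptions (7), a lead of order $q\sqrt\ell/d^{3/2}$ guarantees a win for every placement. Against an opponent placed independently of the graph, blocking becomes optimal only at a lead about $d/2$ times larger.

The constants in Theorems 1 and 2 have not been optimized, and Theorem 1 does not give an exact test of decisiveness. We leave open the complexity of such a test, and the best constant in the degree bound for decisive graphs.

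## References

[1] M. Grabisch, A. Mandel, A. Rusinowska, E. Tanimura, "Strategic influence in social networks," *Math. Oper. Res.*, 2018.

[2] Y. Yi, T. Castiglia, S. Patterson, "Shifting opinions in a social network through leader selection," arXiv:1910.13009.

[3] X. Zhou, Z. Zhang, "Maximizing influence of leaders in social networks," arXiv:2106.06128.

[4] M. Bini, P. Frasca, C. Ravazzi, F. Dabbene, "Graph structure based heuristics for optimal targeting in social networks," arXiv:2105.02133.

[5] G. Romero Moreno, S. Chakraborty, M. Brede, "Shadowing and shielding: Effective heuristics for continuous influence maximisation in the voting dynamics," *PLoS ONE*, 2021.

[6] D. Acemoglu, G. Como, F. Fagnani, A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, 2013.

[7] Y. Xing, K. H. Johansson, "Concentration in gossip opinion dynamics over random graphs," arXiv:2301.05352.

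[8] A. N. Zehmakan, "Majority opinion diffusion in social networks: An adversarial approach," arXiv:2012.03143.

[9] P. Chebotarev, E. Shamis, "The matrix-forest theorem and measuring relations in small social groups," *Autom. Remote Control*, 1997.

[10] N. Theologis, E. Pitoura, E. Terzi, P. Tsaparas, "Robust opinion maximization," arXiv:2610.41418.

[11] R. Abebe, J. Kleinberg, D. Parkes, C. E. Tsourakakis, "Opinion dynamics with varying susceptibility to persuasion," *Proc. KDD*, 2018.

[12] N. Alon, A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, 2006.

[13] P. Erdős, M. Goldberg, J. Pach, J. Spencer, "Cutting a graph into two dissimilar halves," *J. Graph Theory*, 1988.

[14] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, 1976.

[15] C. Godsil, G. Royle, *Algebraic Graph Theory*, Springer, 2001.

[16] J. Lei, A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, 2015.

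[17] M. Talagrand, "The Parisi formula," *Ann. of Math.*, 2006.

[18] A. Dembo, A. Montanari, S. Sen, "Extremal cuts of sparse random graphs," arXiv:1503.03923.

[19] P. Carmona, Y. Hu, "Universality in Sherrington–Kirkpatrick's spin glass model," *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
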